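# Imitation in Adaptive Networks: A Last-Passage Percolation Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—The evolutionary view of adaptive networks reads a combination weight as the probability of imitating a neighbor. We determine what a network can achieve when imitation is taken literally: each node copies the filter of one neighbor, chosen by any rule that depends on the data only through squared errors. The data are Gaussian with a common regressor covariance $R$, and the unknown vector is a random walk with step variance $q$. On every fixed connected graph, among filters with suitably small gains, the least mean-square deviation is asymptotic to $\mathrm{Tr}(R^{-1/2})\sqrt{q/\Lambda}$ as $q\to0$. Here $\Lambda$ is a last-passage percolation constant of the graph. The limit is approached by a fitness that is inherited and rewards *large* errors. For unit noise variances, $\Lambda$ equals $2\ln\rho$ within $\ln\ln\rho+3$, where $\rho$ is the spectral radius of the graph with loops, whereas a fusion center replaces $\Lambda$ by the number of nodes $N$. For a constant unknown vector and LMS with a common small step size, no such rule beats the best single node to first order. On complete graphs with white regressors, unit noise and $N\le q^{-2}$, we also find the optimal order of a fourth-moment deviation. It changes to $(q/N)^{1/3}$ when $N$ passes $q^{-1/2}$, up to logarithmic factors.

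**Index Terms**—Adaptive filtering, graphical evolutionary game, imitation, distributed estimation, last-passage percolation.

## I. Introduction

In an adaptive network, $N$ nodes estimate a common $M\times1$ vector from streaming data. At time $t$, node $i$ observes a $1\times M$ regressor $u_{i,t}$ and a scalar

$$d_i(t)=u_{i,t}w^0_t+v_i(t).\tag{1}$$

It updates its estimate and then exchanges information with its neighbors.

Jiang, Chen and Liu [1] proposed to understand such a network as an evolving population. Each node has a fitness, and the birth-death (BD), death-birth (DB) or imitation (IM) rule determines whom it follows. The usual weighted averages are the expected outcomes of these rules. The authors designed fitness functions that favor small errors and suggested that better ones remain to be found. They also stated, in their Section III-D, that drawing one neighbor at random in place of averaging slows convergence but costs no accuracy.

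This raises a basic question about the framework. How well can a network estimate by evolution alone, and which fitness is best? The difficulty is that fitness is computed from the same data that drive the filters, so it cannot be treated as independent of the estimates.

We answer the question for Gaussian data with a common regressor covariance, and for all rules whose choices depend on the data only through squared errors. Our contributions are the following.

1. For every fixed connected graph and all noise variances, we find the exact leading term of the best tracking error under slow drift and small gains. We give an algorithm that approaches it (Theorem 1).
2. For equal noise variances, we show that the network is then worth about $2\ln\rho$ sensors (Theorem 2). Any fixed fitness that decreases with the current squared error is strictly worse than no cooperation (Corollary 1).
3. For a constant unknown vector and LMS with a common small step size, we show that no rule improves on the best single node to first order (Theorem 3). With equal variances, imitation thus loses a factor $N$ against averaging, contrary to the statement in [1].
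4. On complete graphs with white regressors, unit noise and $N\le q^{-2}$, we find the optimal order of a fourth-moment deviation, uniformly in $N$ (Theorem 4). For very large $N$, it is attained by selecting for small errors.

Section II reviews earlier work, and Section III formulates the problem. Section IV treats fixed networks and Section V treats large ones. Section VI concludes. Two longer proofs are in the appendices.

## II. Related Works

In diffusion LMS [2], node $j$ forms an intermediate estimate $\psi_{j,t}$, and node $i$ computes

$$w_{i,t+1}=\sum_{j\in\mathcal N_i}a_{ij}\psi_{j,t},\tag{2}$$

where the neighborhood $\mathcal N_i$ contains $i$. With suitable weights, every connected topology matches a fusion center to first order in the step size $\mu$ [3], [4]. Two benchmarks for the mean-square deviation (MSD) will be used:

$$\frac{\mu M\sigma^2}{2N}\qquad\text{and}\qquad \mathrm{Tr}(R^{-1/2})\sqrt{\frac{q}{\sum_j\sigma_j^{-2}}}.\tag{3}$$

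The first is the leading term for averaging with a constant unknown vector and equal noise variances [3]. The second follows from the classical tracking formula [5] for a tuned fusion center that uses all the data.

Rigorous work on evolutionary games on graphs, such as [6], [7], concerns the fixation of a strategy with given payoffs. Adaptive link selection [8] uses errors to choose neighbors but still averages. A roaming token [9] reaches centralized accuracy without averaging estimates, because nodes store their data until the token arrives. Copying on the basis of observed losses also underlies population-based training [10], whose large-population dynamics are studied in [11].

Several of our ingredients have precedents. Censoring [12] and ordered transmissions [13] exploit the fact that large innovations are informative. Hadar and Shayevitz [14] obtain Fisher information logarithmic in the sample size by selecting a maximal Gaussian sample. Filtering from signs of innovations appears in [15]. Our Lemma 2 is a distributional relative of the van Trees inequality [16]. Our algorithm uses Viterbi's recursion [17], and the scheme for very large networks is an evolution strategy with repeated evaluations [18]. We know of no earlier lower bound over all error-aware imitation rules, or of an earlier link between their performance and last-passage percolation [19].

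## III. Evolutionary Formulation

### A. Error-Aware Imitation Schemes

The graph is undirected and connected, with $N\ge2$ nodes and diameter $D$. All variables are real. We assume

$$u_{i,t}\sim\mathcal N(0,R),\qquad v_i(t)\sim\mathcal N(0,\sigma_i^2),\qquad w^0_{t+1}=w^0_t+\sqrt q\,\eta_t,$$

where $R>0$, $\sigma_i>0$ and $\eta_t\sim\mathcal N(0,I_M)$. All the $u$, $v$ and $\eta$ are independent, and initial values are deterministic. After a rotation, $R=\mathrm{diag}(r_1,\dots,r_M)$. The deviation and the error of node $i$ are

$$x_{i,t}=w^0_t-w_{i,t},\qquad e_{i,t}=u_{i,t}x_{i,t}+v_i(t).$$

An *imitation scheme* replaces (2) by

$$\psi_{i,t}=w_{i,t}+K_{i,t}u_{i,t}^Te_{i,t},\qquad w_{i,t+1}=\psi_{J_{i,t},t},\qquad J_{i,t}\in\mathcal N_i,\tag{4}$$

where $K_{i,t}$ is an $M\times M$ gain. The *lineage* of $(i,t)$ is the walk defined by $\gamma_t=i$ and $\gamma_s=J_{\gamma_{s+1},s}$ for $s<t$. The scheme is *error-aware* if two conditions hold.

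- Each $J_{i,t}$ is a function of the squared errors of all nodes up to time $t$ and of a random seed independent of the data.
- Each $K_{i,t}$ is a function of the same variables and of the samples $(u_{\gamma_s,s},e_{\gamma_s,s})_{s\le t}$ on the lineage of $(i,t)$.

Thus a filter's internal state is copied together with its estimate. Schemes may depend on $q$ and on all model parameters. Performance is measured by

$$\mathrm{MSD}=\limsup_{n\to\infty}\frac1{nN}\sum_{t<n}\sum_i\mathbb E|x_{i,t}|^2.\tag{5}$$

### B. Relationship to the Existing Update Rules

LMS has $K_{i,t}=\mu I$. Normalized and variable-step versions are also of the form (4). The randomized BD, DB and IM rules of [1] are error-aware for every fitness built from degrees, noise variances or past squared errors. This includes the power form $\beta^{-\lambda}$ and the exponential form $e^{-\lambda\beta}$, where $\beta$ is a running average of the squared a priori error $e^2$.

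The class excludes averaging. It also excludes rules that choose a neighbor by inspecting regressors, signs of errors or the estimates themselves.

### C. Inherited-Fitness Algorithm

Throughout, $Z$ and $Z_{j,t}$ denote independent standard normal variables. Define

$$X_L=\max_\gamma\sum_{t=0}^{L-1}\frac{Z_{\gamma_t,t}^2}{\sigma_{\gamma_t}^2},\qquad \Lambda=\lim_{L\to\infty}\frac{\mathbb EX_L}{L}=\inf_L\frac{\mathbb EX_L}{L}.\tag{6}$$

The maximum is over all walks with $\gamma_t\in\mathcal N_{\gamma_{t+1}}$, and the limit exists by subadditivity. This is the last-passage constant of the graph. On a complete graph, $\Lambda=\mathbb E\max_jZ_{j,0}^2/\sigma_j^2$.

The reason for (6) is that, near zero deviation, the sign of $e_{j,t}$ carries Fisher information

$$W_{j,t}=e_{j,t}^2/\sigma_j^4$$

about $u_{j,t}x_{j,t}$, while its magnitude carries almost none. An estimate receives only the signs on its own lineage. A good lineage should therefore collect large errors.

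Fix a root $o$, a breadth-first tree and an integer $L\ge1$. The algorithm works in blocks of length $\ell=L+2D$.

1. During the first $D$ steps, each node copies its parent in the tree, and the root copies itself.
2. During the remaining steps, starting from $\beta=0$, the nodes use
$$f_{j,t}=\beta_{j,t}+W_{j,t},\qquad J_{i,t}=\arg\max_{j\in\mathcal N_i}f_{j,t},\qquad\beta_{i,t+1}=f_{J_{i,t},t}.\tag{7}$$
3. At all times, $K_{j,t}=\mu\sigma_j^{-2}R^{-1/2}$. For $R=I$ this is ordinary LMS.

Let $\Gamma$ be the expected sum of $W$ along the root's lineage through one block when every error is replaced by the noise $v$. We take $\mu=\sqrt{q\ell/\Gamma}$. Recursion (7) finds a best walk ending at the root, and every walk of length $L$ can be extended to the root within the block. Hence $\Gamma\ge\mathbb EX_L\ge\Lambda L$.

## IV. Performance Analysis

In this section and the appendices, the graph, $R$ and the $\sigma_j$ are fixed. Positive constants $c,C$ may depend on them and may change from line to line.

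### A. What the Squared Errors Reveal

Let $\mathcal F_t$ be generated by the seed, the parameter path up to time $t$, and the samples before time $t$. Given $\mathcal F_t$ and $u_{j,t}$, put $a=u_{j,t}x_{j,t}$ and $b=|e_{j,t}|a/\sigma_j^2$. The density of $|e_{j,t}|$ relative to that of $|v_j(t)|$ is $e^{-a^2/2\sigma_j^2}\cosh b$. Given the magnitude as well, the sign equals $s\in\{-1,1\}$ with probability

$$\frac{e^{sb}}{2\cosh b}.\tag{8}$$

Fix a window $t_0\le t<t_1=t_0+T$, and let $P$ be the true law. Define a second law $Q$ by one change: inside the window, $|e_{j,t}|$ is drawn independently with the law of $|v_j(t)|$. Signs are still drawn from (8). Under $Q$, the magnitudes in the window, the regressors in the window, the increments $\eta_t$ in the window and $\mathcal F_{t_0}$ are independent. Write $\|P-Q\|$ for the total variation distance on $\mathcal F_{t_1}$.

*Lemma 1:* Let $H=\sum_{t_0\le t<t_1}\sum_j(x_{j,t}^TRx_{j,t})^2/\sigma_j^4$. For every $\delta>0$,

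$$\|P-Q\|\le P(H>\delta)+\sqrt\delta.$$

*Proof:* The second moment of the likelihood ratio of one magnitude is

$$e^{-a^2/\sigma_j^2}\,\mathbb E\cosh^2(Za/\sigma_j)=\cosh(a^2/\sigma_j^2).$$

Its relative entropy is therefore at most $\ln\cosh(a^2/\sigma_j^2)\le a^4/2\sigma_j^4$. Averaging over the regressor gives $\frac32(x_{j,t}^TRx_{j,t})^2/\sigma_j^4$.

Let $P'$ follow $P$ as long as the partial sum of $H$, including the current time, is at most $\delta$, and follow $Q$ afterwards. This switch is predictable. We have $\|P-P'\|\le P(H>\delta)$, and the chain rule gives $\mathrm{KL}(P'\|Q)\le3\delta/2$. Pinsker's inequality finishes the proof. ∎

*Lemma 2:* Let $q>0$. Fix a node $i$, a coordinate $k$ and numbers $h_{t_0}=0,h_{t_0+1},\dots,h_{t_1}=1$. With $\gamma$ the lineage of $(i,t_1)$, put

$$B=\sum_{t_0\le t<t_1}\left[\frac{(h_{t+1}-h_t)^2}{q}+h_t^2\,W_{\gamma_t,t}\,(u_{\gamma_t,t})_k^2\right].\tag{9}$$

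Under $Q$, the variable $(x_{i,t_1})_k^2$ stochastically dominates $Z^2/B$, where $Z$ is independent of $B$.

*Proof:* Condition on $\mathcal F_{t_0}$ and on all magnitudes and regressors in the window. This fixes $\gamma$ and $B$ and leaves the law of the parameter path unchanged. Each $w_{\gamma_t,t}$ is now a function of the earlier signs on $\gamma$. Given the parameter path, the likelihood of the signs on $\gamma$ is thus the product of the factors (8) along $\gamma$.

By Gaussian projection, $(w_t^0-w_{t_0}^0)_k=zh_t+y_t$. Here $z$ is centered normal with variance $q/\sum(h_{t+1}-h_t)^2$, and $y$ is independent of $z$. Condition also on $y$, on the other coordinates of the path, and on the signs on $\gamma$. Then $(x_{i,t_1})_k$ is $z$ plus a known constant.

The variable $b$ at time $t$ on $\gamma$ is affine in $z$, with squared slope $h_t^2W_{\gamma_t,t}(u_{\gamma_t,t})_k^2$. Since $(\ln\cosh)''\le1$, the conditional density of $(x_{i,t_1})_k$ has the form $g(\xi)e^{-B\xi^2/2}$ with $\ln g$ convex. Then $g$ is convex, so $g(\xi)+g(-\xi)$ is nondecreasing for $\xi\ge0$. Hence $|(x_{i,t_1})_k|$ has a nondecreasing likelihood ratio with respect to $|Z|/\sqrt B$, which implies the domination. ∎

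We choose windows by averaging. Suppose that $m_t\ge0$ and $\limsup_n n^{-1}\sum_{t<n}m_t<V$. For any $T$ and $\epsilon>0$, there is $t_0\ge T$ such that

$$m_{t_1}+\epsilon m_{t_0}+\frac{\epsilon}{2T}\sum_{t=t_0-T}^{t_1-1}m_t<(1+2\epsilon)V.\tag{10}$$

Indeed, the upper limit of the average of the left side over $t_0$ is smaller than the right side.

*Lemma 3:* Consider a sequence of schemes and windows with $T\to\infty$, $t_0\ge T$, $\|K_{j,t}\|\le\bar\mu$ and $(\bar\mu+\sqrt q)\ln T\to0$. Put $S=\sum_{t=t_0-T}^{t_1-1}\sum_j|x_{j,t}|^2$. If $\mathbb E_PS$ is bounded, then $\|P-Q\|\to0$.

*Proof:* With $P$-probability tending to one, all $|u|$, $|v|$ and $|\eta|$ at these $2T$ times are at most $C\sqrt{\ln T}$. Suppose this holds and $S\le S_0$, for a fixed $S_0$. One step along a lineage then changes the deviation by at most

$$\epsilon_0=C\bar\mu(1+\sqrt{S_0})\ln T+C\sqrt{q\ln T},$$

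which tends to zero. Let $n=\min(T,\lfloor\epsilon_0^{-1/2}\rfloor)$. For $(j,t)$ in the window, each of its $n$ most recent ancestors has deviation at least $|x_{j,t}|-\sqrt{\epsilon_0}$ in norm. Therefore

$$|x_{j,t}|\le\sqrt{\epsilon_0}+\sqrt{S_0/n}\to0.$$

It follows that $H\le CS_0\max|x_{j,t}|^2\to0$ on this event. By Markov's inequality $P(S>S_0)\le C/S_0$, so $H\to0$ in probability. Apply Lemma 1. ∎

### B. The Tracking Limit

*Theorem 1:* Let $\bar\mu(q)$ satisfy $\bar\mu/\sqrt q\to\infty$ and $\bar\mu\ln(1/q)\to0$ as $q\to0$; for example, $\bar\mu=q^{1/4}$. Let $\mathrm{MSD}^*(q)$ be the infimum of (5) over error-aware schemes with $\|K_{i,t}\|\le\bar\mu(q)$. Then

$$\lim_{q\to0}\frac{\mathrm{MSD}^*(q)}{\sqrt q}=\frac{\mathrm{Tr}(R^{-1/2})}{\sqrt\Lambda}.\tag{11}$$

The inherited-fitness algorithm attains this value within a factor $\sqrt{1+2D/L}$.

*Proof:* The algorithm is analyzed in Appendix A. For the lower bound, suppose that $\mathrm{MSD}<c_0\sqrt q$ along a sequence $q\to0$. Fix $A,\epsilon>0$ and let $T=\lceil A/\sqrt q\rceil$. Choose the window by (10), with $m_t=N^{-1}\sum_j\mathbb E|x_{j,t}|^2$ and $V=c_0\sqrt q$. Lemma 3 gives $\|P-Q\|\to0$.

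Fix $i$ and $k$. Put $\alpha=A\sqrt{r_k\Lambda}$ and $h(s)=\sinh(\alpha s)/\sinh\alpha$. Apply Lemma 2 with $h_t=h((t-t_0)/T)$. The first part of $\sqrt q\,B$ tends to $A^{-1}\int_0^1h'^2$.

Under $Q$, the regressors are independent of $\gamma$ and $W$. Replacing $(u_{\gamma_t,t})_k^2$ by $r_k$ in (9) therefore changes $B$ by a centered variable of variance $O(T)$. This is negligible after multiplication by $\sqrt q$.

Next cut the window into blocks of a fixed length $L$. In each block, the sum of $W$ along $\gamma$ is at most the maximum over all walks. These maxima are independent copies of $X_L$. Since $h$ is continuous, the weak law of large numbers gives

$$\frac1T\sum_th_t^2W_{\gamma_t,t}\le\frac{\mathbb EX_L}{L}\int_0^1h^2+o_Q(1).\tag{12}$$

As $L$ is arbitrary, we obtain

$$\sqrt q\,B\le\frac1A\int_0^1(h'^2+\alpha^2h^2)+o_Q(1)=\sqrt{r_k\Lambda}\,\coth\alpha+o_Q(1).$$

Apply Lemma 2 to the bounded loss $\min\{(x_{i,t_1})_k^2/\sqrt q,\;y_0\}$, and transfer its expectation from $Q$ to $P$. Letting $q\to0$ and then $y_0\to\infty$ yields

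$$\liminf\frac{\mathbb E_P(x_{i,t_1})_k^2}{\sqrt q}\ge\frac{\tanh\alpha}{\sqrt{r_k\Lambda}}.$$

Sum over $k$, average over $i$ and use (10). Letting $A\to\infty$ and $\epsilon\to0$ gives $c_0\ge\mathrm{Tr}(R^{-1/2})/\sqrt\Lambda$. ∎

Walks that stay on one edge at the best node show that $\Lambda>\max_j\sigma_j^{-2}$. Bounding a maximum by a sum shows that $\Lambda<\sum_j\sigma_j^{-2}$. Optimal imitation therefore tracks strictly better than the best node alone, and strictly worse than the fusion center in (3).

The next result shows that the direction of selection matters. It covers both fitness forms of [1] when the errors are not smoothed.

*Corollary 1:* Let all noise variances equal $\sigma^2$, and fix a strictly decreasing $f:(0,\infty)\to(0,\infty)$. Suppose that each node, with fresh randomness at each time, copies $j\in\mathcal N_i$ with probability proportional to $f(e_{j,t}^2)$. For any gains allowed in Theorem 1,

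$$\liminf_{q\to0}\mathrm{MSD}/\sqrt q>\sigma\,\mathrm{Tr}(R^{-1/2}).$$

The right side is the value attained by tuned isolated nodes.

*Proof:* A mean with strictly decreasing weights lies below the arithmetic mean unless all terms coincide. Hence

$$\kappa=\max_i\mathbb E\,\frac{\sum_{j\in\mathcal N_i}f(\sigma^2Z_{j,0}^2)Z_{j,0}^2}{\sum_{j\in\mathcal N_i}f(\sigma^2Z_{j,0}^2)}<1.$$

Under $Q$, read the lineage backward in time. Each $W_{\gamma_t,t}$ has conditional mean at most $\kappa/\sigma^2$ and bounded conditional variance. So (12) holds with $\kappa/\sigma^2$ in place of $\mathbb EX_L/L$, and the preceding proof applies with $\kappa/\sigma^2$ in place of $\Lambda$. ∎

### C. The Effective Number of Sensors

For equal noise variances, $\sigma^2\Lambda$ does not depend on $\sigma$. By (3) and (11), it is the number of sensors that a fusion center needs to match the network.

*Theorem 2:* Let all $\sigma_j=1$, and let $\rho$ be the largest eigenvalue of the identity plus the adjacency matrix. For every connected graph with $N\ge2$,

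$$\Lambda-1-\ln\Lambda\le2\ln\rho\le\Lambda+\ln(\Lambda+2).\tag{13}$$

In particular, $|\Lambda-2\ln\rho|\le\ln\ln\rho+3$.

*Proof:* There are at most $N\rho^{L-1}$ walks in (6). For $0<s<1/2$,

$$e^{s\mathbb EX_L}\le N\rho^{L-1}(1-2s)^{-L/2}.$$

Let $L\to\infty$ and choose $1-2s=1/\Lambda$. This gives the first inequality.

For the second, apply the function $y\mapsto-\ln\Pr(Z^2>y)$ to $Z_{j,t}^2$, obtaining standard exponential variables $E_{j,t}$. Birnbaum's bound [20] states that

$$\int_s^\infty e^{-y^2/2}dy\ge \frac{2e^{-s^2/2}}{s+\sqrt{s^2+4}}\qquad(s\ge0).$$

It gives $\Pr(Z^2>y)\ge\sqrt{2/\pi}\,e^{-y/2}/\sqrt{y+2}$. Thus $2E_{j,t}\le g(Z_{j,t}^2)$, where $g(y)=y+\ln(y+2)+\ln(\pi/2)$ is increasing and concave.

Let $\phi$ be the positive eigenvector for $\rho$, and put $p_{ij}=\phi_j/(\rho\phi_i)$ for $j\in\mathcal N_i$. These numbers sum to one over $j$. Build a walk by moving from $i$ to the $j\in\mathcal N_i$ that maximizes $E_{j,t}+\ln p_{ij}$. The distribution function of this maximum is

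$$\prod_j(1-p_{ij}e^{-y})_+\le\exp(-e^{-y}),$$

so its mean is at least Euler's constant, which exceeds $1/2$. The terms $\ln p_{ij}$ telescope along the walk. The expected sum of $E$ over $L$ steps is therefore at least $L(\ln\rho+1/2)-O(1)$. Jensen's inequality gives $g(\Lambda)\ge2\ln\rho+1$, which proves (13).

Finally, $\rho\ge2$ and $\ln\Lambda\le\Lambda/2+\ln2-1$. So (13) implies $\Lambda\le6\ln\rho$ and $\Lambda+2\le9\ln\rho$. Insert these bounds in the logarithms in (13). ∎

Since $\rho\le\max_i|\mathcal N_i|$, bounded-degree networks are worth a bounded number of sensors in this limit, whatever their size.

### D. A Constant Unknown Vector

When there is nothing to track and the step size is prescribed, even the logarithmic gain disappears.

*Theorem 3:* Let $q=0$ and $K_{i,t}=\mu I$. For any error-aware rules, possibly depending on $\mu$,

$$\liminf_{\mu\to0}\frac{\mathrm{MSD}}{\mu}\ge\frac M2\min_j\sigma_j^2.$$

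Equality is attained by copying along a tree rooted at a best node.

*Proof:* See Appendix B. ∎

With equal variances, this bound is $N$ times the averaging benchmark in (3). No choice of error-aware fitness recovers any part of that factor.

## V. Large Networks

Theorem 1 lets $q\to0$ with $N$ fixed. In a very large network, the magnitudes together become informative. We locate this transition on the complete graph with $R=I$ and $\sigma_j=1$. In this section, constants depend only on $M$.

### A. An Exactly Solvable Case

Let all nodes run LMS and copy the node whose current error magnitude has a prescribed rank. After one step they share a deviation $x$. Put $s^2=1+|x|^2$. Gaussian regression gives $u_j^T=xe_j/s^2+g_j$, where $g_j\sim\mathcal N(0,I-xx^T/s^2)$ is independent of the errors. The next deviation is

$$x'=(1-\mu U^2)x-\mu sUg+\sqrt q\,\eta,\tag{14}$$

where $U^2$ is the corresponding order statistic of $N$ independent copies of $Z^2$. With $\kappa_p=\mathbb EU^{2p}$, taking second moments gives

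$$\mathrm{MSD}=\frac{M(q+\mu^2\kappa_1)}{2\mu\kappa_1-\mu^2\big(\kappa_2+(M-1)\kappa_1\big)}$$

whenever the denominator is positive. The minimum over $\mu$ is asymptotic to $M\sqrt{q/\kappa_1}$. For the largest error, $\kappa_1=\Lambda$, in agreement with Theorem 1. Table I compares the choices.

**Table I.** Tuned MSD relative to an isolated node, in the limit $q\to0$.

| Method | $N=2$ | Large $N$ |
|---|---|---|
| Copy the smallest error | $(1-2/\pi)^{-1/2}\approx1.66$ | $N/\sqrt\pi$ |
| Copy the largest error | $(1+2/\pi)^{-1/2}\approx0.78$ | $(2\ln N)^{-1/2}$ |
| Fusion center | $2^{-1/2}\approx0.71$ | $N^{-1/2}$ |

### B. The Cube-Root Regime

Define $\mathrm{MSD}_4$ by replacing $|x_{i,t}|^2$ with $|x_{i,t}|^4$ in (5) and taking the square root. Then $\mathrm{MSD}\le\mathrm{MSD}_4$.

*Theorem 4:* There are $c,C,q_0>0$, depending only on $M$, with the following property. On the complete graph with $R=I$ and unit noise variances, for $0<q\le q_0$ and $2\le N\le q^{-2}$,

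$$c\,\Phi\le\inf\mathrm{MSD}_4\le C\,\Phi,\qquad\Phi=\min\left\{\sqrt{\frac q{\ln N}},\ \Big(\frac qN\Big)^{1/3}\right\}.$$

The infimum is over all error-aware schemes, with no bound on the gains.

*Proof:* Here $\rho=N$. By (13) and $\Lambda\ge1$, we have $\frac23\ln N\le\Lambda\le6\ln N$.

*Lower bound.* Suppose that $\mathrm{MSD}_4<V=c\Phi$. The latest parameter increment is independent of the estimates, so $V\ge q$. Let $A=1000$ and $T=\lceil AV/q\rceil\le2AV/q$. Apply (10) to the mean fourth moments $m_t$, with bound $V^2$ and $\epsilon=1/2$. This gives

$$m_{t_1}<2V^2,\qquad\mathbb E_PH\le8NTV^2\le16Ac^3.$$

For small $c$, Lemma 1 with $\delta=1/100$ gives $\|P-Q\|\le1/5$.

Use $h_t=(t-t_0)/T$ in Lemma 2. For small $c$,

$$\mathbb E_QB\le\frac1{qT}+T\Lambda\le\frac{A^{-1}+12Ac^2}{V}\le\frac1{500V}.$$

Thus $B\le1/(50V)$ with $Q$-probability at least $0.9$. Also $\Pr(Z^2>0.1)>0.7$. For every $i$ we get

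$$P(|x_{i,t_1}|^2>5V)\ge0.63-0.2.$$

This implies $m_{t_1}>10V^2$, a contradiction.

*First upper bound.* Copy the largest error, with $\mu=\sqrt{q/\Lambda}$. A union bound gives $\kappa_p\le C\Lambda^p$ for $p\le4$. Moreover, $\mu\Lambda$ is uniformly small because $N\le q^{-2}$. Given $x$ and $U$, the last two terms of (14) form a centered Gaussian vector with covariance at most $(\mu^2s^2U^2+q)I$. Hence

$$\begin{aligned}\mathbb E[|x'|^4\mid x]&\le(1-3\mu\Lambda)|x|^4+Cq(|x|^2+|x|^4)+Cq^2\\&\le(1-\mu\Lambda)|x|^4+Cq^2/(\mu\Lambda).\end{aligned}$$

Iteration gives $\mathrm{MSD}_4\le C\sqrt{q/\Lambda}$.

*Second upper bound.* Now let $V=(q/N)^{1/3}\ge q$, $\mu=\sqrt V$, $T=\lceil V/q\rceil$ and $n=\lfloor N/2\rfloor$. Then $nT\ge V^{-2}/3$. Fix two disjoint groups of $n$ nodes.

An epoch lasts $T+1$ steps. Every epoch after the first begins with a common deviation $x$. In its first step, nodes 1 and 2 make LMS updates with step size $\mu$, changing their deviations by $\xi_1$ and $\xi_2$. The first group copies node 1, and all other nodes copy node 2. For the next $T$ steps, the gains are zero and the nodes keep their estimates. At the last of these steps, all nodes copy a member of the group with the *smaller* total squared error.

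Expectations below are conditional on $x$. Let $\delta=\xi_1-\xi_2$, and let $\zeta_t$ be the parameter displacement since the epoch began. Let $S$ be the first group's total minus the second's, divided by $nT$. Given the deviations, the errors are independent centered normals whose variances are one plus the squared deviation. Therefore

$$S=2x^T\delta+\omega,\qquad\omega=\delta^T\Big(\xi_1+\xi_2+\frac2T\sum_{t=1}^T\zeta_t\Big)+\omega',$$

where the sampling noise satisfies $\mathbb E\omega'^2\le C(1+|x|)^4/(nT)$. It follows that $\mathbb E|\omega|\le C\mu^2(1+|x|)^2$.

The change of the common deviation over the epoch is

$$\Delta=\tfrac12(\xi_1+\xi_2)-\tfrac12\,\mathrm{sgn}(S)\,\delta+\zeta_{T+1}.$$

We have $\mathbb Ex^T\xi_j=-\mu|x|^2$. Conditioning on the regressors gives $\mathbb E|x^T\delta|\ge2\mu|x|/\pi$. Using $y\,\mathrm{sgn}(y+\omega)\ge|y|-2|\omega|$, we obtain

$$\mathbb Ex^T\Delta\le-\mu|x|^2-\mu|x|/\pi+C\mu^2(1+|x|)^2.$$

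Also $\mathbb E|\Delta|^p\le C\mu^p(1+|x|)^p$ for $p\le6$. For small $\mu$, Taylor's formula gives

$$\begin{aligned}\mathbb E|x+\Delta|^6-|x|^6&\le6|x|^4\,\mathbb Ex^T\Delta+C\big(|x|^4\mathbb E|\Delta|^2+\mathbb E|\Delta|^6\big)\\&\le-\tfrac12\mu|x|^5+C\mu^6.\end{aligned}$$

Summing over epochs shows that the long-run mean of $|x|^5$ is at most $C\mu^5$. Within an epoch, each deviation differs from $x$ by at most $C\mu(1+|x|)$ in $L^4$. Hence $\mathrm{MSD}_4\le C\mu^2=CV$. ∎

## VI. Conclusion

For Gaussian data, slow drift and small gains, we found the exact tracking limit of a fixed network that evolves by error-aware imitation. The limit is set by the most informative walk through the graph, and it is approached by a fitness that favors large errors. With equal noise variances, the effective number of sensors is logarithmic in the spectral radius. On complete graphs, selection for small errors becomes optimal in order once $N$ exceeds roughly $q^{-1/2}$.

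The lower bound in that last regime is proved for the fourth moment only. We have not determined its mean-square counterpart, or the limits of rules that also inspect signs or regressors.

## Appendix A: Proof of the Upper Bound in Theorem 1

Fix $L$; constants may now depend on it. Number the times in a block from $0$ to $\ell-1$, and condition on $x=x_{o,0}$.

Let $\mathcal S$ be the set of sites $(j,t)$ in the block with $\mathrm{dist}(j,o)\le t$. These sites descend from $(o,0)$, and they include every site with $t\ge D$. The root's deviations at the starts of blocks therefore form a Markov chain, with

$$x'=x-\mu R^{-1/2}Y+\zeta,\qquad Y=\sum_{t<\ell}\frac{u_{\gamma_t,t}^Te_{\gamma_t,t}}{\sigma_{\gamma_t}^2},\qquad\zeta=\sqrt q\sum_{t<\ell}\eta_t.$$

Here $\gamma$ is the lineage of $(o,\ell)$, so $\gamma_0=o$. Since $\sqrt q=O(\mu)$, induction over the block gives, for every fixed $p$ and $(j,t)\in\mathcal S$,

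$$\|x_{j,t}-x\|_{L^p}\le C\mu(1+|x|),\qquad\|Y\|_{L^p}\le C(1+|x|).\tag{15}$$

We claim that, for small $\mu$ and all $x$,

$$\begin{aligned}x^T\mathbb EY&\ge c|x|^2-C\mu|x|,\\|\mathbb EY-\Gamma Rx|&\le C(\mu+|x|^2),\\\|\mathbb EYY^T-\Gamma R\|+\mu^{-1}\|\mathbb EY\zeta^T\|&\le C(\mu+|x|+|x|^2).\end{aligned}\tag{16}$$

*Large deviations from the parameter.* Write $e=ux+v+u(x_{j,t}-x)$ in $x^TY$. The terms $(ux)^2$ are nonnegative, and we keep only the one at $(o,0)$. By (15),

$$x^T\mathbb EY\ge c|x|^2-C|x|-C\mu|x|(1+|x|).$$

This proves the first line of (16) for $|x|\ge x_0$, where $x_0\ge1$ is a sufficiently large constant. In that range, the other two lines follow from (15).

*Bounded deviations.* Let $|x|\le x_0$. Both $\gamma$ and $Y$ are fixed functions of the array $(u,e)$ on $\mathcal S$. Let $P^x$ be the law under which this array has independent entries with $e=ux+v$, independent also of the $\eta_t$. By (15) and the chain rule, the true joint law of the array and the $\eta_t$ has relative entropy $O(\mu^2)$ with respect to $P^x$. Also $\mathrm{KL}(P^x\|P^0)=O(|x|^2)$.

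For any two laws, Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give

$$|\mathbb E_1F-\mathbb E_2F|^2\le2(\mathbb E_1F^2+\mathbb E_2F^2)\,\mathrm{KL}(P_1\|P_2).\tag{17}$$

We may therefore compute the expectations of $Y$, $YY^T$ and $Y\zeta^T/\mu$ under $P^x$, with error $O(\mu)$. The last of these expectations is zero.

Under $P^x$, condition on the regressors and magnitudes. This fixes $\gamma$, and the signs are independent with means $\tanh b$, where $b=|e|ux/\sigma^2$. Hence

$$x^T\mathbb E^xY=\mathbb E^x\sum_tb_{\gamma_t,t}\tanh b_{\gamma_t,t}\ge\mathbb E^x\,b_{o,0}\tanh b_{o,0}\ge c|x|^2.$$

For the last step, restrict to the event that $1\le|e_{o,0}|\le2$ and $|x|\le|u_{o,0}x|\le2|x|$. Its probability is bounded below for $|x|\le x_0$.

Since $|\tanh b-b|\le|b|^3$, we also have

$$\mathbb E^xY=\mathbb E^x\Big[\sum_tW_{\gamma_t,t}u_{\gamma_t,t}^Tu_{\gamma_t,t}\Big]x+O(|x|^3).$$

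Under $P^0$, regressors, magnitudes and signs are independent. The bracketed matrix and $YY^T$ then both have mean $\Gamma R$. By (17), their means under $P^x$ are $\Gamma R+O(|x|)$. This proves (16).

*Steady state.* Put $\mathcal V(x)=(x^TR^{1/2}x)^2$. By Taylor's formula, (15) and the first line of (16),

$$\begin{aligned}\mathbb E\mathcal V(x')&\le\mathcal V(x)-c\mu|x|^4+C\mu^2(|x|^2+|x|^4)+C\mu^4\\&\le(1-c\mu)\mathcal V(x)+C\mu^3.\end{aligned}$$

After a transient, therefore, $\mathbb E|x|^4=O(\mu^2)$, now without conditioning. The remaining lines of (16), together with $q\ell=\mu^2\Gamma$, give

$$\mathbb E(x'_k)^2=(1-2\mu\Gamma\sqrt{r_k})\,\mathbb Ex_k^2+2\mu^2\Gamma+O(\mu^{5/2}).$$

Thus $\mathbb Ex_k^2=\mu/\sqrt{r_k}+O(\mu^{3/2})$ after a further transient.

Every later site descends from the root at the start of the previous block. The induction behind (15), run over two blocks, shows that the two deviations differ by $O(\mu)$ in $L^2$. Consequently,

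$$\mathrm{MSD}=\mu\,\mathrm{Tr}(R^{-1/2})+O(\mu^{3/2}),\qquad\mu\le\sqrt{(1+2D/L)\,q/\Lambda}.$$

The gains are $O(\sqrt q)$, so they are admissible for small $q$. Letting $L\to\infty$ completes the proof. ∎

## Appendix B: Proof of Theorem 3

Suppose that $\mathrm{MSD}<c_0\mu$ along a sequence $\mu\to0$. Fix $A,\epsilon>0$ and let $T=\lceil A/\mu\rceil$. Choose the window by (10), with $V=c_0\mu$. Lemma 3 gives $\|P-Q\|\to0$, and (10) gives $\mathbb E|x_{j,t_0}|^2=O(\mu)$.

Work under $Q$, conditionally on $\mathcal F_{t_0}$ and the magnitudes in the window. Let $x_t$, $e_t$ and $\sigma_t$ be the values along the lineage of $(i,t_1)$. The regressors on the lineage are still independent normals. By (8) and Gaussian integration by parts,

$$\mathbb E[x_{t+1}-x_t\mid x_t]=-\mu\frac{e_t^2}{\sigma_t^2}\,\mathbb E_u\Big[\mathrm{sech}^2\Big(\frac{|e_t|\,ux_t}{\sigma_t^2}\Big)\Big]Rx_t.\tag{18}$$

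Fix a coordinate $k$. Its increment has second moment $\mu^2e_t^2r_k$. Put

$$y_t=\mathbb E(x_t)_k^2,\qquad g_t=2\mu r_ke_t^2/\sigma_t^2,\qquad y_*=\frac\mu2\min_j\sigma_j^2.$$

Since $\mathrm{sech}^2\le1$, we obtain

$$y_{t+1}\ge(1-g_t)y_t+g_ty_*.$$

With probability tending to one, the magnitudes satisfy

$$\max_tg_t\le1,\qquad\sum_tg_t\ge cA,\qquad\mu^2\sum_te_t^2\le CA\mu.$$

The second bound follows from the law of large numbers for $\min_je_{j,t}^2/\sigma_j^2$, and the third from that for $\sum_je_{j,t}^2$. On this event, $y_{t_1}\ge(1-e^{-cA})y_*$.

To transfer this bound to $P$, we need a fourth moment. The drift (18) has nonpositive inner product with $x_t$. Therefore

$$\begin{aligned}\mathbb E|x_{t+1}|^2&\le\mathbb E|x_t|^2+C\mu^2e_t^2,\\\mathbb E|x_{t+1}|^4&\le\mathbb E|x_t|^4+C\mu^2e_t^2\,\mathbb E|x_t|^2+C\mu^4e_t^4.\end{aligned}$$

These inequalities give $\mathbb E|x_{t_1}|^4\le C(|x_{t_0}|^2+\mu^2\sum_te_t^2)^2$. Outside a set of conditioning values of probability $\epsilon+o(1)$, this is at most $C_{A,\epsilon}\mu^2$.

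Now use $\min(y,y_0)\ge y-y^2/y_0$ and remove the conditioning. We obtain

$$\liminf\mathbb E_Q\min\{(x_{i,t_1})_k^2/\mu,\ y_0\}\ge(1-\epsilon)(1-e^{-cA})\frac{\min_j\sigma_j^2}{2}-\frac{C_{A,\epsilon}}{y_0}.$$

The loss is bounded, so the same inequality holds under $P$. Let $y_0\to\infty$, sum over $k$, average over $i$ and use (10). Letting $A\to\infty$ and $\epsilon\to0$ gives $c_0\ge\frac M2\min_j\sigma_j^2$.

For equality, a best node that always copies itself runs ordinary LMS. Its MSD is $(1+o(1))\mu M\min_j\sigma_j^2/2$ [5]. When all other nodes copy along the tree, their estimates are at most $D$ updates away from one of its estimates. They therefore have the same leading term. ∎
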